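\documentclass[12pt,draftclsnofoot,onecolumn,journal]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbf{E}}
\newcommand{\Tr}{\mathbf{Tr}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}

\begin{document}

\title{Distributed Output-Feedback LQG Control with Randomly Delayed, Partially Nested Information Sharing}
\author{Claude}
\date{Autonomous unpublished manuscript}
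\maketitle

\begin{abstract}
This paper solves a distributed output-feedback LQG problem in which any number of players communicate with random delays and need not know the current state of the network. The delays are driven by a finite Markov chain that is independent of the plant. We assume that the information is partially nested on every sample path, and that measurements and network states reach all players within fixed deadlines. The controller that is optimal among all measurable strategies is obtained from two Riccati-type recursions in addition to the centralized ones. Its dimension does not depend on the horizon, although it can be exponential in the deadline for network states. For an irreducible chain and a steady-state filter, and under stabilizability and detectability, a time-invariant version minimizes the average cost. Two features of the known fixed-delay solutions are shown to fail in general. An optimal gain at time $k$ can take $2^k$ different values on a network with only two states. Moreover, the optimal input need not be the centralized LQG input plus a correction of bounded length.
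\end{abstract}

\section{Introduction}

When the inputs of a plant are chosen by decision makers who hold different information, linear strategies can be suboptimal even in the Linear Quadratic Gaussian (LQG) setting~\cite{witsenhausen}. Linearity is restored if the information is partially nested~\cite{hochu}. In a network, this roughly means that messages travel no more slowly than the effects of the inputs. The remaining task is to find the optimal controller in recursive form.

For fixed delays much is known. One-step delayed sharing was treated in~\cite{sandell}, and state feedback over general graphs in~\cite{lamperskilessard}. Feyzmahdavian, Gattami and Johansson~\cite{fgj} solved the finite-horizon output-feedback problem for three players on a ring. Their controller is a centralized LQG law plus corrections in the last two innovations, with gains computed off-line. Lamperski and Doyle~\cite{lamperskidoyle} obtained the same architecture over an infinite horizon for strongly connected, quadratically invariant delay patterns. Sufficient statistics for linear strategies are given in~\cite{mahajan}. Recently, You and Zhang~\cite{you} derived dynamic programs for partially nested output-feedback problems in which the sharing decisions are chosen in advance or are known to all agents.

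Less is known for random delays. The closest work is that of Matni, Lamperski and Doyle~\cite{matni}. It covers two players with state feedback and independent disturbances, and assumes that acknowledgments make the current delays known to both. Its authors list as future work several players, more general delay patterns, graphs that are not strongly connected, and delays that are not globally known. Related models include lossy links from local controllers with perfect local state observations to a remote controller~\cite{asghari}, and locally known random parameters under one-step delayed sharing~\cite{mishra}.

In this paper, the main theorem of~\cite{fgj} is extended to any number of players and to Markov delays of which each player has only a partial view. Output feedback, correlated disturbances and coupled costs are retained. We assume that the information is partially nested on every path, that measurements reach everyone within $D$ steps, and that network states reach everyone within $h\le D$ steps. Time stamps in the ordinary packets suffice for the last requirement, so no acknowledgment channel is needed.

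The main contribution is an explicit optimal controller (Theorem~\ref{thm:finite}). It reads
\begin{align*}
u(k)&=\bigl(\cL_a(k)\widehat x(k)\bigr)[\omega(k)]+F(k)[\omega(k)]\,r(k),\\
F(k)&=\cG_a(k)X(k)+g_a(k).
\end{align*}
Here $a$ is the network state $h$ steps ago, $\omega(k)$ is the network history since then, and $r(k)$ collects recent measurement residuals. The estimate $\widehat x(k)$ and the gain $F(k)$ are finite tables with one entry for each possible value of $\omega(k)$. Every player can compute both tables, and knows enough about $\omega(k)$ to read off its own input. The gain is generated on-line by a second dynamical system, whose state $X(k)$ is driven by the network alone.

Theorem~\ref{thm:infinite} gives the average-cost counterpart for an irreducible chain and a steady-state filter, under stabilizability and detectability. Over a finite horizon, Corollary~\ref{cor:loss} removes the measurement deadline and strong connectivity for networks of lossy links, keeping partial nestedness and the deadline $h$. For Markov delays, these results address the four questions of~\cite{matni}. Theorem~\ref{thm:sharp} shows that the fixed-delay architecture is not sufficient: a precomputed list of gains can be exponentially long, and a correction of bounded length always suffices for $h\le1$ but not always for $h=2$.

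Several ideas are borrowed. The reduction to linear strategies follows~\cite{hochu,radner}. The tables are prescriptions in the sense of the common information approach~\cite{nmt}. Optimizing the gains by a recursion of their own appears, for fixed delays, in~\cite{fgj,lamperskidoyle}. The recursions that result here are of the type used for Markov jump linear systems~\cite{costa}.

Section~\ref{sec:problem} states the problem, and Section~\ref{sec:estimation} constructs the residuals. Section~\ref{sec:derivation} reduces the problem to two recursions. The theorems appear in Section~\ref{sec:main}, followed by examples in Section~\ref{sec:examples} and conclusions in Section~\ref{sec:conclusion}. Proofs are collected in the Appendix.

\subsection{Notation}

We write $x(s:k)$ for $x(s),\ldots,x(k)$, which is empty if $k<s$. Expectation and trace are denoted by $\E$ and $\Tr$. The symbol $|\cdot|$ stands for the Euclidean norm of a vector or the Frobenius norm of a matrix, and $|x|_H^2=x^THx$. A square matrix is \emph{stable} if its spectral radius is less than one. A \emph{path} of a Markov chain is a trajectory whose finite initial segments have positive probability.

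\section{Problem Formulation}
\label{sec:problem}

A plant is controlled by $m$ players:
\begin{equation}
x(k+1)=Ax(k)+\sum_{i=1}^mB_iu_i(k)+w(k),\qquad y_i(k)=C_ix(k)+v_i(k).
\label{plant}
\end{equation}
The stacked vectors are $x\in\mathbb R^n$, $u\in\mathbb R^q$ and $y,v\in\mathbb R^p$. The matrix $B$ has block columns $B_i$, and $C$ has block rows $C_i$. A player may have no input or no measurement. The vectors $x(0)$, $w(k)$ and $v(k)$, $k\ge0$, are independent and zero-mean Gaussian, with covariances $P_0$, $W$ and $V$ that need not be block diagonal. The cost is
\begin{equation}
J=\E\Bigl\{\sum_{k=0}^{N-1}\ell(k)+|x(N)|^2_{Q_0}\Bigr\},\quad
\ell(k)=\begin{bmatrix}x(k)\\u(k)\end{bmatrix}^TQ\begin{bmatrix}x(k)\\u(k)\end{bmatrix},\quad
Q=\begin{bmatrix}Q_{xx}&Q_{xu}\\Q_{xu}^T&Q_{uu}\end{bmatrix}.
\label{cost}
\end{equation}

\begin{assumption}
\label{as:data}
$Q\succeq0$, $Q_0\succeq0$, $Q_{uu}\succ0$, $CP_0C^T+V\succ0$ and $CWC^T+V\succ0$.
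\end{assumption}

The last two conditions hold if $V\succ0$, but they also allow noiseless measurements.

The network state, or \emph{mode}, is a Markov chain $\theta(k)$, $k\ge-h$, on a finite set $\Theta$. It has transition probabilities $\pi_{ab}$ and is independent of $(x(0),w,v)$. The integers $D\ge1$ and $0\le h\le D$ are the deadlines for measurements and modes, respectively. Put
\[
a(k)=\theta(k-h),\qquad \omega(k)=\theta(k-h:k).
\]
Player $i$ sees only a given function $\gamma_i(\omega(k))$ of the recent modes. This value determines a set $\sigma_i(\omega(k))\subseteq\{1,\ldots,m\}\times\{0,\ldots,D-1\}$, which lists the origins and ages of the recent measurements that the player holds. Define
\begin{align*}
\cN_i(k)&=\bigl(\theta(-h:k-h),\ \gamma_i(\omega(k))\bigr),\\
\cM_i(k)&=\bigl\{(j,s):\ s\ge0,\ \text{and}\ s\le k-D\ \text{or}\ (j,k-s)\in\sigma_i(\omega(k))\bigr\},\\
\cI_i(k)&=\bigl(\cN_i(k),\ (y_j(s))_{(j,s)\in\cM_i(k)}\bigr).
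\end{align*}
Note that $\cN_i(k)$ determines $\cM_i(k)$. A strategy is \emph{admissible} if every $u_i(k)$ is a Borel function of $\cI_i(k)$. The problem is to minimize $J$ over all admissible strategies.

We say that $(i,k)$ \emph{covers} $(l,t)$ on a path if $\cM_l(t)\subseteq\cM_i(k)$, and if all paths with the same value of $\cN_i(k)$ have the same value of $\cN_l(t)$. In that case $\cI_l(t)$ can be read from $\cI_i(k)$. Since $h\le D$, this is automatic for $t\le k-D$.

\begin{assumption}[Partial nestedness]
\label{as:nested}
On every path, if $(j,s)\in\cM_i(k)$, $0\le t<s$ and $C_jA^{s-t-1}B_l\ne0$, then $(i,k)$ covers $(l,t)$.
\end{assumption}

The motivating case is a network without acknowledgments. Let $\theta(k)=(\theta_1(k),\ldots,\theta_m(k))$, where Player $i$ observes $\theta_i(k)$, and $\theta_i(k)$ specifies the senders and the positive ages of the packets that it receives at time $k$. The network operates from time $-h$, and each packet carries all that its sender knew when sending it. Write $(j,s)\to(i,k)$ if the knowledge of Player $j$ at time $s$ has reached Player $i$ by time $k$. Suppose that there are constants $d_{lj}$ such that
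\begin{equation}
(l,t)\to(j,t+d_{lj})\ \text{ on every path},\qquad C_jA^{\tau-1}B_l=0\ \text{ for }1\le\tau<d_{lj}.
\label{deadline}
\end{equation}
Take $h=D=\max\{1,\max_{l,j}d_{lj}\}$. Let $\sigma_i$ consist of the pairs $(j,\tau)$ with $(j,k-\tau)\to(i,k)$, and let $\gamma_i$ list these pairs with the values $\theta_j(k-\tau)$. The hypothesis of Assumption~\ref{as:nested} then gives $(l,t)\to(j,s)\to(i,k)$, so the assumption holds.

For the interconnected plants of~\cite{fgj}, the second condition in \eqref{deadline} holds whenever $d_{lj}$ is at most one plus the distance from $l$ to $j$ in the interconnection graph. Every strongly connected graph is therefore included, and arbitrary unreliable links may be added to it. The three-player problem of~\cite{fgj} has $|\Theta|=1$ and $D=2$.

\section{Estimation Structure}
\label{sec:estimation}

We first recall the centralized filter, and then identify the parts of its innovations that each player can compute.

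\subsection{Preliminaries on the Centralized Kalman Filter}

Starting from $P(0)=P_0$, define
\begin{equation}
\begin{aligned}
Y(k)&=CP(k)C^T+V,& K(k)&=P(k)C^TY^{-1}(k),\\
\bar P(k)&=P(k)-K(k)Y(k)K^T(k),\quad& P(k+1)&=A\bar P(k)A^T+W.
\end{aligned}
\label{filterric}
\end{equation}
Since $P(k)\succeq W$ for $k\ge1$, Assumption~\ref{as:data} gives $Y(k)\succ0$. With $z(0)=0$, the filter is
\begin{equation}
\eps(k)=y(k)-Cz(k),\qquad \bar x(k)=z(k)+K(k)\eps(k),\qquad z(k+1)=A\bar x(k)+Bu(k).
\label{filter}
\end{equation}
Let $y^0$ be the output of \eqref{plant} under zero input. The input cancels from the recursion for $x-z$, so $\eps$ and $x-\bar x$ do not depend on the strategy. The standard facts for zero input therefore apply.

\begin{proposition}[\cite{astrom}]
\label{prop:kalman}
The innovations $\eps(k)$ are independent and zero-mean Gaussian with covariances $Y(k)$, and
\[
y^0(s)=\eps(s)+\sum_{t=0}^{s-1}CA^{s-t}K(t)\eps(t).
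\]
The error $x(k)-\bar x(k)$ has zero mean and covariance $\bar P(k)$, and is independent of $\eps(0:k)$.
\end{proposition}

These variables are jointly independent of $\theta$. At negative times we set $\eps$, $y$, $y^0$, $u$, $z$, $K$ and $Y$ to zero.

\subsection{Residuals Available to the Players}

Let $\eta(k)$ stack $\eps(k),\eps(k-1),\ldots,\eps(k-D+1)$. Its covariance is $\Lambda(k)=\mathbf{diag}(Y(k),\ldots,Y(k-D+1))$. Let $r(k)$ stack, in the same order, the residuals
\[
r_{j\tau}(k)=y_j^0(k-\tau)-\E\{y_j^0(k-\tau)\mid y^0(0:k-D)\},\qquad 0\le\tau<D.
\]
By Proposition~\ref{prop:kalman},
\begin{equation}
r(k)=T(k)\eta(k),
\label{T}
\end{equation}
where $T(k)$ is block upper triangular, with identity blocks on the diagonal and with $CA^{\tau'-\tau}K(k-\tau')$ in position $(\tau,\tau')$ for $\tau'>\tau$. Iterating \eqref{filter} from $t_0=k-D+1$ to $s=k-\tau$ gives the residuals in terms of actual signals:
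\begin{equation}
r_{j\tau}(k)=y_j(s)-C_jA^{s-t_0}z(t_0)-\sum_{t=t_0}^{s-1}\sum_{l=1}^mC_jA^{s-t-1}B_lu_l(t).
\label{residual}
\end{equation}
Every player can compute $z(t_0)$ at time $k$, because $(i,k)$ covers all $(l,t)$ with $t\le k-D$. If $(j,\tau)\in\sigma_i(\omega(k))$, then Assumption~\ref{as:nested} lets Player $i$ compute each nonzero term of the sum, and hence $r_{j\tau}(k)$.

\subsection{Estimator Properties}

Let $E_0$ and $E_{D-1}$ be the first and last block columns, of width $p$, of the identity of order $pD$. Let $Z$ be the block shift, with identity blocks in positions $(\tau,\tau+1)$ and zeros elsewhere. Then
\begin{equation}
\eta(k)=Z\eta(k+1)+E_{D-1}\eps(k-D+1),\qquad \eps(k)=E_0^T\eta(k),\qquad Z^D=0.
\label{shift}
\end{equation}
Let $\cI_i^0(k)$ be obtained from $\cI_i(k)$ by replacing $y$ with $y^0$.

\begin{lemma}
\label{lem:static}
Under Assumption~\ref{as:nested}, an input process is generated by an admissible strategy if and only if every $u_i(k)$ is a Borel function of $\cI_i^0(k)$.
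\end{lemma}
\begin{IEEEproof}Appendix~\ref{app:static}.\end{IEEEproof}

\section{Optimal Controller Derivation}
\label{sec:derivation}

Assumptions~\ref{as:data} and~\ref{as:nested} are in force throughout this section. We have $\ell(k)\ge|u(k)+Q_{uu}^{-1}Q_{xu}^Tx(k)|^2_{Q_{uu}}$. By induction on $k$, a strategy of finite cost thus has square-integrable states and inputs, and we consider only such strategies.

\begin{proposition}[\cite{astrom}]
\label{prop:squares}
Let $S(N)=Q_0$ and
\begin{equation}
\begin{aligned}
H(k)&=B^TS(k+1)B+Q_{uu},\qquad L(k)=-H^{-1}(k)\bigl(B^TS(k+1)A+Q_{xu}^T\bigr),\\
S(k)&=A^TS(k+1)A+Q_{xx}-L^T(k)H(k)L(k).
\end{aligned}
\label{controlric}
\end{equation}
If the inputs are square integrable and $w(k)$ is independent of $(x(k),u(k))$ for each $k$, then
\[
J=\Tr\{S(0)P_0\}+\sum_{k=0}^{N-1}\Bigl(\Tr\{S(k+1)W\}+\E|u(k)-L(k)x(k)|^2_{H(k)}\Bigr).
\]
\end{proposition}

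By Lemma~\ref{lem:static}, $u(k)$ and $\bar x(k)$ are functions of $(\theta,\eps(0:k))$, and so are independent of $x(k)-\bar x(k)$. Therefore
\begin{equation}
J=J_c+\sum_{k=0}^{N-1}\E|e(k)|^2_{H(k)},\qquad e(k)=u(k)-L(k)\bar x(k),
\label{excess}
\end{equation}
where
\[
J_c=\Tr\{S(0)P_0\}+\sum_{k=0}^{N-1}\Tr\bigl\{S(k+1)W+L^T(k)H(k)L(k)\bar P(k)\bigr\}
\]
is the centralized optimal cost. We call $e(k)$ the \emph{correction}.

All players know $\cH(k)=(\theta(-h:k-h),\eps(0:k-D))$ at time $k$. Given $\cH(k)$ with $a(k)=a$, the window $\omega(k)$ takes the value $\omega=(a_0,\ldots,a_h)$, $a_0=a$, with probability $\pi(\omega)=\prod_{t=1}^h\pi_{a_{t-1}a_t}$. Let $\Omega_a$ be the set of such windows with $\pi(\omega)>0$. A \emph{table over $a$} is a matrix-valued function $f$ on $\Omega_a$. Its entries are written $f[\omega]$, constant matrices act on it entrywise, and
\[
\|f\|_a^2=\sum_{\omega\in\Omega_a}\pi(\omega)\,|f[\omega]|^2 .
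\]
If $\pi_{ab}>0$, a table over $a$ is carried to a table over $b$ by
\[
(R_{ab}f)[a_1,\ldots,a_{h+1}]=f[a,a_1,\ldots,a_h],\qquad a_1=b.
\]
For $h=0$ this means $(R_{ab}f)[b]=f[a]$. In all cases
\begin{equation}
(R_{a(k)a(k+1)}f)[\omega(k+1)]=f[\omega(k)].
\label{R}
\end{equation}
Sums over $b$ below run over the modes with $\pi_{ab}>0$.

The information constraints define two linear spaces of tables over $a$:
\begin{itemize}
\item $\cU_a$ consists of the $\mathbb R^q$-valued tables whose block $i$ depends only on $\gamma_i(\omega)$.
\item $\cF_a(k)$ consists of the $\mathbb R^{q\times pD}$-valued tables whose block row $i$ depends only on $\gamma_i(\omega)$, and is zero in block column $(j,\tau)$ unless $(j,\tau)\in\sigma_i(\omega)$ and $\tau\le k$.
\end{itemize}
A \emph{table strategy} has the form
\begin{equation}
u(k)=\widehat u(k)[\omega(k)]+F(k)[\omega(k)]\,r(k).
\label{tablestrategy}
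\end{equation}
Here $F(k)\in\cF_{a(k)}(k)$ is a function of $\theta(-h:k-h)$, and $\widehat u(k)\in\cU_{a(k)}$ is linear in $\eps(0:k-D)$ with coefficients depending on $\theta(-h:k-h)$. Table strategies are admissible by Lemma~\ref{lem:static}. The next lemma shows that no others are needed.

\begin{lemma}
\label{lem:linear}
For every admissible strategy with square-integrable inputs there is a table strategy for which no $\E|e(k)|^2_{H(k)}$ and no $\E|\bar x(k)|^2$ is larger. If the two strategies have the same cost $J$, their inputs agree almost surely.
\end{lemma}
\begin{IEEEproof}Appendix~\ref{app:linear}.\end{IEEEproof}

The state estimate splits in the same way as the input \eqref{tablestrategy}.

\begin{lemma}
\label{lem:state}
For a table strategy, let $\widehat x(0)=0$, $X(0)=K(0)E_0^T$, and
\begin{equation}
\begin{aligned}
\Xi(k)&=AX(k)+BF(k)T(k),\\
\widehat x(k+1)&=R_{ab}\bigl(A\widehat x(k)+B\widehat u(k)+\Xi(k)E_{D-1}\eps(k-D+1)\bigr),\\
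X(k+1)&=R_{ab}\bigl(\Xi(k)Z\bigr)+K(k+1)E_0^T,
\end{aligned}
\label{update}
\end{equation}
where $a=a(k)$ and $b=a(k+1)$. Then the table $\widehat x(k)$ is a function of $\cH(k)$, the table $X(k)$ is a function of $\theta(-h:k-h)$, and
\begin{align}
\bar x(k)&=\widehat x(k)[\omega(k)]+X(k)[\omega(k)]\,\eta(k),\label{statesplit}\\
\E|e(k)|^2_{H(k)}&=\E\bigl\{\widehat c_{k,a(k)}(\widehat x(k),\widehat u(k))+\widetilde c_{k,a(k)}(X(k),F(k))\bigr\},\label{costsplit}
\end{align}
where
\begin{align*}
\widehat c_{k,a}(\xi,\upsilon)&=\bigl\|H^{1/2}(k)\bigl(\upsilon-L(k)\xi\bigr)\bigr\|_a^2,\\
\widetilde c_{k,a}(X,F)&=\bigl\|H^{1/2}(k)\bigl(FT(k)-L(k)X\bigr)\Lambda^{1/2}(k)\bigr\|_a^2 .
\end{align*}
\end{lemma}
\begin{IEEEproof}Appendix~\ref{app:state}.\end{IEEEproof}

With fixed delays one would now choose $\widehat u(k)=L(k)\widehat x(k)$ and make $\widehat c$ vanish. With random delays this table need not belong to $\cU_a$. The effect of an old innovation on the state depends on how the other players responded to it, and hence on packet arrivals that may still be private. The common part therefore needs a recursion of its own, whose value enters the problem for the gains. Starting from $\Phi_{N,a}=0$ and $\Psi_{N,a}=0$, we solve two problems backward in time.

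\noindent\textbf{Problem 1.}
\begin{equation}
\Phi_{k,a}(\xi)=\min_{\upsilon\in\cU_a}\Bigl\{\widehat c_{k,a}(\xi,\upsilon)+\sum_b\pi_{ab}\,\Phi_{k+1,b}\bigl(R_{ab}(A\xi+B\upsilon)\bigr)\Bigr\}.
\label{Phi}
\end{equation}
\textbf{Problem 2.} With $\Xi=AX+BFT(k)$,
\begin{equation}
\begin{aligned}
\Psi_{k,a}(X)=\min_{F\in\cF_a(k)}\Bigl\{\widetilde c_{k,a}(X,F)
&+\sum_b\pi_{ab}\,\E\,\Phi_{k+1,b}\bigl(R_{ab}(\Xi E_{D-1})\,\eps(k-D+1)\bigr)\\
&+\sum_b\pi_{ab}\,\Psi_{k+1,b}\bigl(R_{ab}(\Xi Z)+K(k+1)E_0^T\bigr)\Bigr\}.
\end{aligned}
\label{Psi}
\end{equation}
Since $\Phi_{k+1,b}$ will be a quadratic form, the expectation in \eqref{Psi} equals the sum of $\Phi_{k+1,b}$ over the $p$ columns of $R_{ab}(\Xi E_{D-1})Y^{1/2}(k-D+1)$.

Both minimizations are explicit. Stack the entries of the state table in a vector $\chi$, and the free entries of the decision table in a vector $\nu$. The expression in braces takes the form
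\[
\chi^T\Gamma_{11}\chi+2\nu^T\Gamma_{21}\chi+\nu^T\Gamma_{22}\nu+2\zeta_1^T\chi+2\zeta_2^T\nu+\zeta_0 .
\]
Its minimizer and minimum are
\begin{equation}
\begin{gathered}
\nu=-\Gamma_{22}^{-1}(\Gamma_{21}\chi+\zeta_2),\\
\chi^T(\Gamma_{11}-\Gamma_{21}^T\Gamma_{22}^{-1}\Gamma_{21})\chi
+2(\zeta_1-\Gamma_{21}^T\Gamma_{22}^{-1}\zeta_2)^T\chi+\zeta_0-\zeta_2^T\Gamma_{22}^{-1}\zeta_2 .
\end{gathered}
\label{schur}
\end{equation}

\begin{lemma}
\label{lem:dp}
At every step of \eqref{Phi} and \eqref{Psi}, $\Gamma_{22}\succ0$. Each $\Phi_{k,a}$ is a nonnegative quadratic form, and each $\Psi_{k,a}$ is a nonnegative polynomial of degree at most two. The minimizers are
\begin{equation}
\upsilon=\cL_a(k)\xi,\qquad F=\cG_a(k)X+g_a(k),
\label{minimizers}
\end{equation}
with $\cL_a(k)$ and $\cG_a(k)$ linear. Every table strategy satisfies $J\ge J_c+\E\Psi_{0,a(0)}(X(0))$. Equality holds if and only if, almost surely, it uses \eqref{minimizers} at $\xi=\widehat x(k)$ and $X=X(k)$ for all $k<N$.
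\end{lemma}
\begin{IEEEproof}Appendix~\ref{app:dp}.\end{IEEEproof}

\section{Main Results}
\label{sec:main}

The preceding lemmas yield the optimal finite-horizon controller. Let $\kappa=\max_a|\Omega_a|\le|\Theta|^h$.

\begin{theorem}
\label{thm:finite}
Under Assumptions~\ref{as:data} and~\ref{as:nested}, the cost \eqref{cost} is minimized over all admissible strategies by
\begin{equation}
\begin{aligned}
u(k)&=\widehat u(k)[\omega(k)]+F(k)[\omega(k)]\,r(k),\\
\widehat u(k)&=\cL_{a(k)}(k)\,\widehat x(k),\qquad F(k)=\cG_{a(k)}(k)X(k)+g_{a(k)}(k),
\end{aligned}
\label{controller}
\end{equation}
where $r$ is given by \eqref{residual}, $\widehat x$ and $X$ by \eqref{update}, and $\cL$, $\cG$, $g$ by \eqref{Phi}--\eqref{minimizers}. The optimal input is almost surely unique, and the optimal cost is
\[
J_c+\E\,\Psi_{0,\theta(-h)}\bigl(K(0)E_0^T\bigr).
\]
The coefficients are computed off-line in $O\bigl(N|\Theta|^2(\kappa(n+q)pD)^3\bigr)$ arithmetic operations. The tables $\widehat x(k)$ and $X(k)$ together hold at most $\kappa n(1+pD)$ numbers, and each player needs only the tables and signals of the last $2D$ steps.
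\end{theorem}
\begin{IEEEproof}Appendix~\ref{app:finite}.\end{IEEEproof}

Taking $D\ge N$ removes the measurement deadline altogether.

\begin{corollary}
\label{cor:loss}
Let Assumption~\ref{as:data} hold. Suppose that links have unit delay and are up or down according to a Markov chain with $M$ states, independent of the plant noise. Packets carry all that the sender knows. Each player sees its incoming links at once, and the state of the chain after $h$ steps. Suppose that $(l,t)\to(j,t+\tau)$ on every path whenever $C_jA^{\tau-1}B_l\ne0$. No other connectivity or delay bound is required. Then, for fixed $m$ and $h$, the optimal finite-horizon controller can be computed in a number of arithmetic operations polynomial in $N$, $M$, $n$, $p$ and $q$.
\end{corollary}
\begin{IEEEproof}Appendix~\ref{app:finite}.\end{IEEEproof}

We return to fixed deadlines and consider the average cost $J_\infty=\limsup_{N\to\infty}\frac1N\sum_{k<N}\E\ell(k)$. Put $\bar A=A-BQ_{uu}^{-1}Q_{xu}^T$ and $\bar Q=Q_{xx}-Q_{xu}Q_{uu}^{-1}Q_{xu}^T$.

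\begin{assumption}
\label{as:infinite}
The pair $(A,B)$ is stabilizable, $(\bar Q^{1/2},\bar A)$ is detectable, $P_0$ is a fixed point of \eqref{filterric}, and the chain $\theta$ is irreducible.
\end{assumption}

By standard LQR theory, \eqref{controlric} then has a fixed point $S\succeq0$, with associated $H$ and $L$, for which $A+BL$ is stable. The matrices $K$, $Y$ and $\bar P$ are constant. So are $T(k)=T$, $\Lambda(k)=\Lambda$ and $\cF_a(k)=\cF_a$ for $k\ge D-1$. The \emph{stationary equations} are \eqref{Phi} and \eqref{Psi} with these constant data, with the time indices removed, and with $\lambda+\Psi_a(X)$ on the left side of \eqref{Psi}.

\begin{theorem}
\label{thm:infinite}
Under Assumptions~\ref{as:data}--\ref{as:infinite}, the stationary equations have a solution $(\Phi_a,\Psi_a,\lambda)$ with the following properties.
\begin{enumerate}
\item[(a)] The forms $\Phi_a$ and the quadratic parts of the polynomials $\Psi_a$ are limits of Riccati iterations started at zero. The other coefficients and the number $\lambda$ are found by solving the linear equations \eqref{psi}--\eqref{poisson} in turn.
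\item[(b)] Run with the constant data and the stationary minimizers $\cL_a$, $\cG_a$, $g_a$, the controller \eqref{update}, \eqref{controller} is admissible and satisfies $\sup_k\E\{|x(k)|^2+|u(k)|^2\}<\infty$.
\item[(c)] This controller minimizes $J_\infty$ over all admissible strategies, and the minimum is
\[
J_\infty^\star=\Tr\{SW\}+\Tr\{L^THL\bar P\}+\lambda .
\]
\end{enumerate}
\end{theorem}
\begin{IEEEproof}Appendix~\ref{app:infinite}.\end{IEEEproof}

In~\cite{fgj,lamperskidoyle} the correction involves a bounded number of recent innovations, and all gains are stored in advance. The last theorem describes what becomes of these two properties. Given $\theta$, the optimal correction $e(k)$ is linear in $\eps(0:k)$, so its coefficients are well defined.

\begin{theorem}
\label{thm:sharp}
The finite-horizon problem under Assumptions~\ref{as:data} and~\ref{as:nested} has the following properties.
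\begin{enumerate}
\item[(a)] If $h\le1$, then $\widehat x(k)$ is a constant table and the optimal $\widehat u(k)$ equals $L(k)\widehat x(k)$. The optimal correction involves only the last $D$ innovations.
\item[(b)] There is a time-invariant two-player problem with $h=D=2$ in which, for every $N$ and every $1\le k<N$, the coefficient of $(\eps(0),\eps(1))$ in the optimal correction $e(k)$ is nonzero with positive probability.
\item[(c)] There is a time-invariant three-player problem with $h=0$, $D=2$ and $|\Theta|=2$ in which, for every $N$ and every $k<N$, the coefficient of $y_1(k)$ in the optimal $u_1(k)$ determines $\theta(1:k)$ and takes $2^k$ different values.
\end{enumerate}
\end{theorem}
\begin{IEEEproof}The two problems are specified in Section~\ref{sec:examples}, and the proof is in Appendix~\ref{app:sharp}.\end{IEEEproof}

\begin{remark}
Take $|\Theta|=1$, $h=0$ and $D=2$, and write $F(k)=[F^0(k)\;\;F^1(k)]$. By Theorem~\ref{thm:sharp}(a), the controller \eqref{controller} is $L(k)\E\{x(k)\mid y(0:k-2)\}$ plus two sparse corrections. For the three-player ring this is the controller of \cite[Theorem~1]{fgj}, with the corrections grouped differently and the minus sign included in $L$. Moreover $X(k)=[K(k)\;\;AK(k-1)+BF^0(k-1)]$ for $k\ge1$, so each gain is affine in the previous one, as observed in~\cite{fgj}. Under random delays the coefficients of this affine map switch with the mode, which is the source of Theorem~\ref{thm:sharp}(c).
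\end{remark}

\begin{remark}
In the problem of Theorem~\ref{thm:sharp}(c), an optimal controller that selects its linear gains from a stored list needs $2^k$ entries at time $k$, however the selection is made. In particular, switching on the current delays, as in the state-feedback solution of~\cite{matni}, or on any fixed window of past delays, is suboptimal for long horizons. The recursion \eqref{update} generates all these gains with a fixed number of real variables.
\end{remark}

\begin{remark}
The number of modes can be exponential in the number of unreliable links. A polynomial-time exact method in that parameter should not be expected, because computing the optimal cost is \#P-hard for independent links, even when $N=1$. Take an undirected graph on $\{0,\ldots,n\}$ with $\varrho$ edges. Put $\mu=n2^{\varrho+2}$, $x_0=0$, $P_0=\mathbf{diag}(1,\mu,\ldots,\mu)$ and $V=I/\mu$. Each edge $\{i,j\}$ has a sensor that measures $x_i-x_j$ and reaches a single acting player at time $0$ with probability $1/2$. The cost is $\E(u-x_1)^2$. Given the received edges, the conditional variance of $x_1$ is the reciprocal of
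\[
\min_{\xi_0=0,\;\xi_1=1}\Bigl\{1+\mu^{-1}\sum_{i\ge2}\xi_i^2+\mu\sum_{\{i,j\}\text{ received}}(\xi_i-\xi_j)^2\Bigr\}.
\]
This minimum is at least $\mu/n$ if the received edges connect $0$ and $1$, and lies in $[1,1+n/\mu]$ otherwise. The optimal cost is thus within $2^{-\varrho-2}$ of the probability of disconnection. It therefore determines the number of subgraphs connecting $0$ and $1$, and computing this number is \#P-complete~\cite{valiant}.
\end{remark}

\section{Numerical Examples}
\label{sec:examples}

In both examples $C=I$, $P_0=V=I$, $W=I-\frac12AA^T\succ0$, $Q_0=0$, and $\ell(k)=|u(k)-Lx(k)|^2$ for a given matrix $L$. Then $K(k)=\frac12I$, $Y(k)=2I$, $S(k)=0$, $H(k)=I$ and $L(k)=L$. In both, $D=2$, $C_jB_l=0$ for $j\ne l$, and each player remembers its own information. Assumption~\ref{as:nested} therefore holds.

\emph{Example 1: two links without acknowledgments.} Let
\[
A=\frac12\begin{bmatrix}1&1\\1&1\end{bmatrix},\qquad B=I,\qquad L=-A .
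\]
The mode is $\theta(k)=(\delta_1(k),\delta_2(k))$, where all $\delta_i(k)$ are independent fair bits. The packet sent to Player $i$ at time $k-1$ arrives at time $k$ if $\delta_i(k)=1$, and one step later otherwise. Thus, at time $k$, Player $i$ knows all modes and measurements up to time $k-2$, together with $\delta_i(k-1:k)$ and $y_i(k-1:k)$. If $\delta_i(k)=1$, it also knows $\delta_j(k-1)$ and $y_j(k-1)$, where $j\ne i$.

This is the problem of Theorem~\ref{thm:sharp}(b). A centralized controller would remove the effect of each innovation in one step. Here the players never finish doing so with certainty, although both know the innovation after two steps. A player who misses a packet does not know how the other one acted, and the resulting error depends on an event that the other player has not yet seen. The mechanism resembles the coordinated attack problem~\cite{halpern}.

\emph{Example 2: one broadcast with a random delay.} Let
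\[
A=\frac12\begin{bmatrix}0&1&1\\1&0&1\\0&0&0\end{bmatrix},\qquad
B=\begin{bmatrix}1&0\\0&1\\0&0\end{bmatrix},\qquad
L=-\frac12\begin{bmatrix}0&1&0\\1&0&0\end{bmatrix}.
\]
Player 3 has no input. The modes $\theta(k)\in\{0,1\}$ are independent fair bits known to everyone, so $h=0$. Player $i$ holds $y(0:k-2)$ and $y_i(k-1:k)$. Players 1 and 2 also hold $y_3(k-1)$ if $\theta(k)=0$.

This is the problem of Theorem~\ref{thm:sharp}(c). The coefficient $f(k)$ of $y_1(k)$ in $u_1(k)$ obeys the scalar recursion \eqref{ifs}, which in steady state becomes
\[
f(k)\approx\begin{cases}-0.0961\,f(k-1)+0.0010,&\theta(k)=0,\\ -0.0917\,f(k-1)-0.0220,&\theta(k)=1.\end{cases}
\]
Table~\ref{tab:cost} lists optimal average costs. The first three equal $\frac12$ plus one quarter of the optimal average cost of the scalar problem \eqref{scalar}, with $\theta\equiv1$, random $\theta$, and $\theta\equiv0$, respectively. The first row is also the cost of a fixed-delay design for the worst-case delay.

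\begin{table}[ht]
\centering
\caption{Optimal Average Cost in Example 2}
\label{tab:cost}
\begin{tabular}{|l|c|}
\hline
Information pattern&$J_\infty^\star$\\\hline
Broadcast always late&0.5601\\
Broadcast late with probability $1/2$&0.5299\\
Broadcast never late&0.5000\\
Centralized, no delay&0.2500\\\hline
\end{tabular}
\end{table}

\section{Conclusion}
\label{sec:conclusion}

We have found the optimal distributed output-feedback LQG controller under Markov delays that preserve partial nestedness, when measurements and network states become common within fixed deadlines. The solution indexes the estimate and the gains by the recent network history, and treats the gains as the input of a second linear quadratic problem. The examples show that the optimal gains can depend on the entire network history, and that the correction to the centralized input can last indefinitely. Average-cost problems without deadlines, and network states that are never revealed, are not covered and remain to be studied.

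\section{Appendix}

\subsection{Preliminaries}

The following is a version of a standard result on jump linear systems~\cite{costa}. We include a proof because our spaces depend on the mode.

\begin{proposition}
\label{prop:jump}
Consider $\chi(k+1)=\cA_{ab}\chi(k)+\cB_{ab}\nu(k)$, where $a=a(k)$ and $b=a(k+1)$ are successive states of a finite Markov chain, and all spaces are finite dimensional. Let the stage cost $c_a(\chi,\nu)$ be a nonnegative quadratic form with $c_a(0,\nu)>0$ for $\nu\ne0$. Policies choose $\nu(k)$ from the initial state and $a(0:k)$. Suppose that, from every initial mode and state,
\begin{enumerate}
\item[(i)] some policy has finite total expected cost, and
\item[(ii)] every such policy satisfies $\E|\chi(k)|^2\to0$.
\end{enumerate}
Then the Riccati iteration started at zero converges to a nonnegative fixed point. Under the minimizer of the fixed-point equation, $\E|\chi(k)|^2\le c\rho^k|\chi(0)|^2$ for some constants $c$ and $\rho<1$.
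\end{proposition}
\begin{IEEEproof}
The iterates are the optimal finite-horizon costs. They are nondecreasing quadratic forms, bounded by (i), and so they converge. Each $\Gamma_{22}$ dominates the positive definite matrix of $c_a(0,\cdot)$, so we may pass to the limit in \eqref{schur}. Telescoping the fixed-point equation shows that its minimizer has finite total cost. By (ii), $\E|\chi(k)|^2\to0$ under this minimizer. For each of the finitely many initial modes, this expectation is a quadratic form in $\chi(0)$. Hence there is $k_0$ with $\E|\chi(k_0)|^2\le\frac12|\chi(0)|^2$ for all initial data. The Markov property gives geometric decay.
\end{IEEEproof}

We also use the following consequence of Young's convolution inequality. If $\chi(k+1)=G\chi(k)+\phi(k)$ with $G$ stable, then, for a constant $c$ depending only on $G$,
\begin{equation}
\sum_{k=0}^{N}\E|\chi(k)|^2\le c\Bigl(\E|\chi(0)|^2+\sum_{k=0}^{N-1}\E|\phi(k)|^2\Bigr).
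\label{young}
\end{equation}

\subsection{Proof of Lemma~\ref{lem:static}}
\label{app:static}

Suppose that, for every $t<k$ and every $l$, the input $u_l(t)$ is both a Borel function of $\cI_l(t)$ and a Borel function of $\cI_l^0(t)$. This is vacuous for $k=0$. Fix one of the finitely many values of $\cN_i(k)$. For $(j,s)\in\cM_i(k)$,
\[
y_j(s)-y_j^0(s)=\sum_{t=0}^{s-1}\sum_{l=1}^mC_jA^{s-t-1}B_lu_l(t).
\]
If a term has a nonzero coefficient, then $(i,k)$ covers $(l,t)$. In that case $\cI_l(t)$ is a function of $\cI_i(k)$, and $\cI_l^0(t)$ is a function of $\cI_i^0(k)$. The right side is therefore a Borel function of $\cI_i(k)$, and also of $\cI^0_i(k)$. Hence $\cI_i(k)$ and $\cI_i^0(k)$ are Borel functions of each other, and $u_i(k)$ is a function of one exactly when it is a function of the other. Induction on $k$ proves both implications.

\subsection{Proof of Lemma~\ref{lem:linear}}
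\label{app:linear}

Let $\Pi$ act as follows: conditionally on $\theta$, project orthogonally onto the closed linear span of the components of the innovations. This is an orthogonal projection in $L^2$. It commutes with constant matrices and fixes each $\eps(k)$. By \eqref{filter},
\begin{equation}
\bar x(0)=K(0)\eps(0),\qquad \bar x(k+1)=A\bar x(k)+Bu(k)+K(k+1)\eps(k+1).
\label{xbar}
\end{equation}
The input $\Pi u$ thus produces the estimate $\Pi\bar x$ and the correction $\Pi e$. This gives the asserted inequalities.

We show that $\Pi u$ is a table strategy. Condition on $\theta$, and let $\mathbf y$ stack the $y_j^0(s)$ with $(j,s)\in\cM_i(k)$. By Lemma~\ref{lem:static}, $u_i(k)=\varphi(\mathbf y)$, where both $\varphi$ and the index set of $\mathbf y$ depend only on $\cN_i(k)$. An element of the span of the innovations that is orthogonal to $\mathbf y$ is independent of $\mathbf y$, by Gaussianity, and has zero mean. It is therefore orthogonal to $\varphi(\mathbf y)$. Hence $\Pi u_i(k)$ is the projection of $\varphi(\mathbf y)$ onto the span of $\mathbf y$, and its coefficients depend only on $\cN_i(k)$. In particular, the construction does not depend on the horizon.

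A component of $\mathbf y$ with $s\le k-D$ is linear in $\eps(0:k-D)$. Any other component is $r_{j,k-s}(k)$ plus such a linear function. So $\Pi u_i(k)$ is linear in $\eps(0:k-D)$ and the permitted residuals, with coefficients depending on $\theta(-h:k-h)$ and $\gamma_i(\omega(k))$. Listing these coefficients over the possible values of $\omega(k)$ gives \eqref{tablestrategy}.

Finally, if the costs are equal, then \eqref{excess} and $H(k)\succ0$ give $(I-\Pi)e(k)=0$. That is, $(I-\Pi)u(k)=L(k)(I-\Pi)\bar x(k)$ for $k<N$. Since $(I-\Pi)\bar x(0)=0$, induction using \eqref{xbar} gives $u=\Pi u$.

\subsection{Proof of Lemma~\ref{lem:state}}
\label{app:state}

The stated dependence of the tables follows from \eqref{update} by induction. Equation \eqref{statesplit} holds at $k=0$. If it holds at time $k$, then \eqref{T}, \eqref{tablestrategy} and \eqref{xbar} give
\[
\bar x(k+1)=\bigl(A\widehat x(k)+B\widehat u(k)\bigr)[\omega(k)]+\Xi(k)[\omega(k)]\,\eta(k)+K(k+1)\eps(k+1).
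\]
Substituting \eqref{shift} and using \eqref{R} gives \eqref{statesplit} at time $k+1$. Consequently,
\begin{equation}
e(k)=\bigl(\widehat u(k)-L(k)\widehat x(k)\bigr)[\omega(k)]+\bigl(F(k)T(k)-L(k)X(k)\bigr)[\omega(k)]\,\eta(k).
\label{esplit}
\end{equation}
Given $\cH(k)$, the tables are fixed and $\omega(k)$ has law $\pi(\cdot)$ on $\Omega_{a(k)}$. The vector $\eta(k)$ is independent of $(\cH(k),\omega(k))$, with zero mean and covariance $\Lambda(k)$. The cross term in $\E|e(k)|^2_{H(k)}$ thus vanishes, and the two remaining terms are those of \eqref{costsplit}.

\subsection{Proof of Lemma~\ref{lem:dp}}
\label{app:dp}

Suppose that $\Phi_{k+1,b}$ and $\Psi_{k+1,b}$ have the stated form. All terms in \eqref{Phi} and \eqref{Psi} are then nonnegative polynomials of degree at most two, and hence convex. Those in \eqref{Phi} are quadratic forms. To prove $\Gamma_{22}\succ0$ it suffices to examine the stage costs.

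The form $\widehat c_{k,a}(0,\cdot)$ is positive definite because $H(k)\succ0$. A table $F\in\cF_a(k)$ is supported on the block columns $\tau\le k$. The corresponding principal submatrix of $T(k)\Lambda^{1/2}(k)$ is block triangular with invertible diagonal blocks $Y^{1/2}(k-\tau)$. So $\widetilde c_{k,a}(0,F)=0$ forces $F=0$. Thus \eqref{schur} applies, and backward induction proves the assertions up to \eqref{minimizers}.

For a table strategy, put $\Upsilon(k)=\Phi_{k,a(k)}(\widehat x(k))+\Psi_{k,a(k)}(X(k))$. Given $\cH(k)$, the mode $b=a(k+1)$ has law $\pi_{a(k)b}$. The vector $\eps(k-D+1)$ has zero mean and is independent of $(\cH(k),b)$. Since $\Phi_{k+1,b}$ is a quadratic form, the cross term between this vector and $A\widehat x(k)+B\widehat u(k)$ has zero conditional mean. It follows that
\[
\widehat c_{k,a(k)}(\widehat x(k),\widehat u(k))+\widetilde c_{k,a(k)}(X(k),F(k))+\E\{\Upsilon(k+1)\mid\cH(k)\}
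\]
is the sum of the expressions in braces in \eqref{Phi} and \eqref{Psi}. By \eqref{costsplit},
\begin{equation}
\E|e(k)|^2_{H(k)}\ge\E\Upsilon(k)-\E\Upsilon(k+1),
\label{bellman}
\end{equation}
with equality if and only if both unique minimizers are used almost surely. Now sum over $k$, and use \eqref{excess}, $\Upsilon(N)=0$ and $\widehat x(0)=0$.

\subsection{Proofs of Theorem~\ref{thm:finite} and Corollary~\ref{cor:loss}}
\label{app:finite}

Under \eqref{controller}, induction shows that $X(k)$ and $F(k)$ depend only on $\theta(-h:k-h)$. It also shows that $\widehat x(k)$ and $\widehat u(k)$ are linear in $\eps(0:k-D)$, with coefficients depending on the same modes. So \eqref{controller} is a table strategy. Optimality, uniqueness and the cost formula follow from Lemmas~\ref{lem:linear} and~\ref{lem:dp}.

All spaces in \eqref{Phi} and \eqref{Psi} have dimension at most $d=\kappa(n+q)pD$. Each triple $(k,a,b)$ therefore requires $O(d^3)$ operations, which gives the operation count.

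At time $k$, a player updates the filter \eqref{filter} with $y(k-D)$ and $u(k-D)$, updates the tables, and evaluates \eqref{residual}. This uses only inputs $u_l(t)$ with $t\ge k-D$ for which $(l,t)$ is covered. They are recomputed from \eqref{controller} and \eqref{residual} in increasing order of $t$, the inputs before time $k-D$ having been stored. No quantity older than time $k-2D$ enters. This proves the theorem.

For the corollary, take $D=\max\{N,h\}$. As $k<D$ throughout the horizon, the deadline supplies no measurement. Let $\tau_{ij}(k)$ be the age of the newest knowledge of Player $j$ held by Player $i$, truncated at $D$. Then $\tau_{ii}(k)=0$. For $i\ne j$ we have $\tau_{ij}(-h)=D$ and
\[
\tau_{ij}(k)=\min\bigl\{D,\ 1+\min_l\tau_{lj}(k-1)\bigr\},
\]
where $l$ ranges over $i$ and the players whose link to $i$ is up at time $k$. The state of the link chain, together with these ages, is a Markov chain $\theta(k)$ with at most $M(D+1)^{m(m-1)}$ modes. Each mode has at most $M$ successors, so $\kappa\le M^h$.

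All players know $\theta(-h:k-h)$ at time $k$. Let $\gamma_i$ list the link observations of the last $h$ steps that have reached Player $i$, together with the ages $\tau_{ij}(k)$. Let $\sigma_i=\{(j,\tau):\tau_{ij}(k)\le\tau<D\}$. This describes exactly the information of Player $i$, and Assumption~\ref{as:nested} follows from the transitivity of $\to$. The operation count of Theorem~\ref{thm:finite} completes the proof.

\subsection{Proof of Theorem~\ref{thm:infinite}}
\label{app:infinite}

\emph{Step 1: Problem 1.} We verify the hypotheses of Proposition~\ref{prop:jump} for $\xi(k+1)=R_{ab}(A\xi(k)+B\upsilon(k))$ with stage cost $\widehat c_a$. A product of $h$ successive shifts $R_{ab}$ turns any table into a constant one, and constant tables belong to $\cU_a$. Use $\upsilon=0$ for $h$ steps and $\upsilon=L\xi$ afterwards. No cost is incurred after step $h$, which gives (i). By \eqref{R},
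\[
\xi(k+1)[\omega(k+1)]=(A+BL)\,\xi(k)[\omega(k)]+B\bigl(\upsilon(k)-L\xi(k)\bigr)[\omega(k)].
\]
Also, $\E|f[\omega(k)]|^2=\E\|f\|^2_{a(k)}$ for any table $f$ determined by $a(0:k)$. Since $A+BL$ is stable and $H\succ0$, \eqref{young} gives (ii). We obtain $\Phi_a$ and $\cL_a$, with geometric mean-square decay in closed loop.

\emph{Step 2: the homogeneous part of Problem 2.} Write $R_{ab}((AX+BFT)Z)=\cA_{ab}X+\cB_{ab}F$, and omit the constant table $d=KE_0^T$ from the update of $X$. As stage cost take the first two terms of \eqref{Psi}, with the forms $\Phi_b$ from Step~1. This is a nonnegative quadratic form, positive definite in $F$. The policy $F=0$ gives $X(D)=0$ because $Z^D=0$, so (i) holds. Moreover,
\[
X(k+1)[\omega(k+1)]=(A+BL)X(k)[\omega(k)]Z+B\bigl(F(k)T-LX(k)\bigr)[\omega(k)]Z .
\]
The map $X\mapsto(A+BL)XZ$ is nilpotent, and $H$ and $\Lambda$ are positive definite, so \eqref{young} gives (ii). We obtain forms $\langle X,\cS_aX\rangle$ with $\cS_a$ self-adjoint, gains $\cG_a$, and positive definite blocks $\Gamma_{22,a}$. Inner products and adjoints refer to the norms $\|\cdot\|_a$. The closed loop with maps $\cC_{ab}=\cA_{ab}+\cB_{ab}\cG_a$ decays geometrically in mean square.

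\emph{Step 3: the affine part.} Restore $d$, and try $\Psi_a(X)=\langle X,\cS_aX\rangle+2\langle\psi_a,X\rangle+\beta_a$. With $F=\cG_aX+g$, the expression in braces in \eqref{Psi} equals
\[
\langle X,\cS_aX\rangle+\langle g,\Gamma_{22,a}g\rangle
+\sum_b\pi_{ab}\Bigl(2\langle\cS_bd+\psi_b,\ \cC_{ab}X+\cB_{ab}g\rangle+\langle d,\cS_bd+2\psi_b\rangle+\beta_b\Bigr).
\]
The stationary equation therefore holds, with minimizer $g=g_a$, provided that
\begin{align}
\psi_a&=\sum_b\pi_{ab}\,\cC_{ab}^*(\cS_bd+\psi_b),\label{psi}\\
\Gamma_{22,a}\,g_a&=-\sum_b\pi_{ab}\,\cB_{ab}^*(\cS_bd+\psi_b),\label{g}\\
\lambda+\beta_a-\sum_b\pi_{ab}\beta_b&=\sum_b\pi_{ab}\langle d,\cS_bd+2\psi_b\rangle-\langle g_a,\Gamma_{22,a}g_a\rangle .\label{poisson}
\end{align}
Let $(\mathcal T\psi)_a=\sum_b\pi_{ab}\cC^*_{ab}\psi_b$. Along the closed loop of Step~2 started in mode $a$, we have $\langle(\mathcal T^k\psi)_a,X(0)\rangle=\E\langle\psi_{a(k)},X(k)\rangle\to0$. So $\mathcal T$ is stable and \eqref{psi} has a unique solution. Equation \eqref{g} then determines $g_a$. Equation \eqref{poisson} is the Poisson equation of a finite irreducible chain. It is solvable when $\lambda$ is the average of its right side under the stationary distribution. This proves (a).

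\emph{Step 4: boundedness.} The blocks of $\eta(k)$ and $r(k)$ with $\tau>k$ vanish. Hence $r(k)=T\eta(k)$ for all $k\ge0$, and the columns of $F(k)$ with $\tau>k$ have no effect on $u(k)$. The stationary controller is thus admissible, and \eqref{statesplit} holds for it by the same proof.

Under this controller, $X(k)$ is a sum of responses of the closed loop of Step~2. One starts from $X(0)$, and one starts at each later time from the bounded input $\cB_{ab}g_a+d$. By the Markov property, the root-mean-square size of each response decays geometrically. Minkowski's inequality gives $\sup_k\E\|X(k)\|^2<\infty$, and the same follows for $F(k)$ and $\Xi(k)$.

Likewise, $\widehat x(k)$ is a sum of responses of the closed loop of Step~1 to the inputs $R_{ab}(\Xi(t)E_{D-1})\eps(t-D+1)$. These inputs are bounded in mean square. Given $a(t+1)$, each is independent of the later modes. So $\widehat x(k)$ and $\widehat u(k)$ are bounded in mean square as well. Now (b) follows from \eqref{tablestrategy}, \eqref{statesplit} and $\E|x(k)|^2=\E|\bar x(k)|^2+\Tr\,\bar P$.

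\emph{Step 5: optimality.} Applying \eqref{excess} with $Q_0=S$ gives
\begin{equation}
\sum_{k<N}\E\ell(k)=N(J_\infty^\star-\lambda)+\Tr\{SP_0\}-\E|x(N)|_S^2+\sum_{k<N}\E|e(k)|_H^2 .
\label{avg}
\end{equation}
For a table strategy, put $\Upsilon(k)=\Phi_{a(k)}(\widehat x(k))+\Psi_{a(k)}(X(k))$. The argument for \eqref{bellman} gives
\begin{equation}
\E|e(k)|_H^2\ge\lambda+\E\Upsilon(k)-\E\Upsilon(k+1),\qquad k\ge D-1,
\label{avgbellman}
\end{equation}
with equality for the stationary controller. By Step~4, that controller has average cost $J_\infty^\star$.

Now take any admissible strategy with $J_\infty<\infty$, and apply \eqref{avgbellman} to the table strategy $\Pi u$ of Lemma~\ref{lem:linear}. For $N\ge D-1$, its tables satisfy
\[
\E\|\widehat x(N)\|^2+\E\|X(N)\Lambda^{1/2}\|^2=\E|\Pi\bar x(N)|^2\le\E|x(N)|^2,
\]
where $x$ is the state under the original strategy. Since $\Lambda\succ0$, we get $\E\Upsilon(N)\le c(1+\E|x(N)|^2)$. Summing \eqref{avgbellman}, and using $\E|e(k)|_H^2\ge\E|\Pi e(k)|_H^2$ in \eqref{avg}, gives
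\begin{equation}
\sum_{k<N}\E\ell(k)\ge NJ_\infty^\star-c'\bigl(1+\E|x(N)|^2\bigr),
\label{lower}
\end{equation}
with $c'$ independent of $N$.

By detectability, choose $G$ such that $\bar A-G\bar Q^{1/2}$ is stable. With $u'=u+Q_{uu}^{-1}Q_{xu}^Tx$, we have $\ell=|\bar Q^{1/2}x|^2+|u'|^2_{Q_{uu}}$ and
\[
x(k+1)=(\bar A-G\bar Q^{1/2})x(k)+G\bar Q^{1/2}x(k)+Bu'(k)+w(k).
\]
Since $J_\infty<\infty$, \eqref{young} gives $\sum_{k\le N}\E|x(k)|^2=O(N)$. So $\E|x(N)|^2$ is bounded along a subsequence. Dividing \eqref{lower} by $N$ along that subsequence gives $J_\infty\ge J_\infty^\star$, which proves (c).

\subsection{Proof of Theorem~\ref{thm:sharp}}
\label{app:sharp}

\emph{Part (a).} If $h\le1$, every table $R_{ab}f$ is constant, and hence so is $\widehat x(k)$. For constant $\xi$, the table $L(k)\xi$ belongs to $\cU_a$. Backward induction in \eqref{Phi} shows that $\Phi_{k,a}$ vanishes on constant tables, with minimizer $L(k)\xi$. The first term of \eqref{esplit} is therefore zero.

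\emph{Part (b).} In Example 1, write a table strategy and its estimate as $u(t)=\sum_{s\le t}U^s(t)\eps(s)$ and $\bar x(t)=\sum_{s\le t}X^s(t)\eps(s)$. Then
\[
X^s(s)=\tfrac12I,\qquad X^s(t+1)=AX^s(t)+U^s(t).
\]
Since $L=-A$, the coefficient of $\eps(s)$ in $e(t)$ is $X^s(t+1)$, and
\[
J-J_c=2\sum_{0\le s\le t<N}\E|X^s(t+1)|^2 .
\]
The two blocks of $r(t)$ are $\eps(t)+\frac12A\eps(t-1)$ and $\eps(t-1)$. Table strategies are thus described exactly by three constraints:
\begin{itemize}
\item Row $i$ of $U^s(t)$ is a function of $\cN_i(t)$.
\item $U^s(s)$ is diagonal. Denote its diagonal entries by $f_1(s)$ and $f_2(s)$.
\item For $j\ne i$, $U^s_{ij}(s+1)=\frac14f_i(s+1)$ on the event $\delta_i(s+1)=0$.
\end{itemize}
In particular, for $t>s$, the $i$th row $X_i^s(t)$ depends only on $\theta(-2:t-2)$ and $\delta_i(t-1)$. We establish two facts about the optimal strategy. All equalities are almost sure.

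First, if $X^s(t)=0$ for some $t\ge s+2$, then $X^s$ vanishes at all later times. Indeed, setting $U^s(t')=0$ for $t'\ge t$ is feasible, makes these terms of the cost zero, and changes no other term.

Second, if $X^s(t+1)=0$ for some $t\ge s+2$, then $X^s(t)=0$. On the event $\delta_i(t-1)=1$, Player $i$ knows $\theta(-2:t-2)$ at time $t-1$. So we may add any multiple of $\mathbf 1\{\delta_i(t-1)=1\}X_i^s(t)$ to row $i$ of $U^s(t-1)$. By the first fact, the terms after $X^s(t)$ vanish and contribute nothing to the first variation of the cost. Optimality then gives
\begin{equation}
X_i^s(t)=0\quad\text{on the event }\delta_i(t-1)=1 .
\label{zero}
\end{equation}
For $j\ne i$, row $j$ of the equation $X^s(t+1)=0$ reads $X_i^s(t)=-X_j^s(t)-2U_j^s(t)$. Evaluate it at $\delta_j(t)=0$, which does not affect the left side. The right side then depends only on $\theta(-2:t-2)$ and $\delta_j(t-1)$. Hence $X_i^s(t)$ does not depend on $\delta_i(t-1)$, and \eqref{zero} gives $X_i^s(t)=0$. This holds for $i=1,2$.

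Now suppose that $X^0(k+1)=X^1(k+1)=0$ for some $1\le k<N$. The off-diagonal entries of $X^1(2)$ equal $\frac14$, so $k\ge2$. By the two facts, $X^0(t)=0$ for $t\ge2$ and $X^1(t)=0$ for $t\ge3$. For $s\in\{0,1\}$, varying $f_i(s)$ changes the entry $X^s_{ii}(s+1)=\frac14+f_i(s)$, and otherwise changes only matrices that vanish at the optimum. Varying it in the feasible direction $\frac14+f_i(s)$ shows that $f_i(s)=-\frac14$. On the event $\delta_1(1)=0$ we then have
\[
X^0_{12}(2)=\tfrac12\bigl(X^0_{12}(1)+X^0_{22}(1)\bigr)+\tfrac14f_1(1)=\tfrac12\bigl(\tfrac14+0\bigr)-\tfrac1{16}=\tfrac1{16}.
\]
This contradicts $X^0(2)=0$.

\emph{Part (c).} In Example 2, part (a) leaves only the costs $\widetilde c$. Write $F(k)=[F^0(k)\;\;F^1(k)]$, and let $f_i(k)=F^0_{ii}(k)$, $i=1,2$, be the only free entries of $F^0(k)$. By \eqref{residual}, $f_1(k)$ is the coefficient of $y_1(k)$ in $u_1(k)$. The stage cost is
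\[
2\bigl|F^0(k)-\tfrac12L\bigr|^2+2\bigl|F^1(k)+\tfrac12F^0(k)A-L\bigl(\tfrac12A+BF^0(k-1)\bigr)\bigr|^2,
\]
with the second term absent at $k=0$. The first row of the matrix in the second term is
\[
\Bigl[\,F^1_{11}(k)+\tfrac18\quad\ \tfrac14\bigl(f_1(k)+2f_2(k-1)\bigr)\quad\ F^1_{13}(k)+\tfrac14\bigl(f_1(k)+\tfrac12\bigr)\Bigr].
\]
The matrix $F^1(k)$ occurs in no other stage. The first entry can always be cancelled, and $F^1_{13}(k)$ is free exactly when $\theta(k)=0$. The problem is symmetric in Players 1 and 2, so uniqueness gives $f_1=f_2=f$. The total expected cost is then $N/2$ plus one quarter of
\begin{equation}
\E\Bigl\{16f^2(0)+\sum_{k=1}^{N-1}\Bigl(16f^2(k)+\bigl(f(k)+2f(k-1)\bigr)^2+\theta(k)\bigl(f(k)+\tfrac12\bigr)^2\Bigr)\Bigr\},
\label{scalar}
\end{equation}
where $f(k)$ may be any function of $\theta(0:k)$.

For $k\ge1$, the optimal cost-to-go from stage $k$, before $\theta(k)$ is seen, is $\rho_kf^2(k-1)+2\varsigma_kf(k-1)$ plus a constant, with $\rho_N=\varsigma_N=0$. Minimization gives $f(0)=-\varsigma_1/(16+\rho_1)$ and
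\begin{equation}
f(k)=\varphi_{k,\theta(k)}\bigl(f(k-1)\bigr),\qquad
\varphi_{k,\theta}(f)=-\frac{2f+\theta/2+\varsigma_{k+1}}{17+\theta+\rho_{k+1}},
\label{ifs}
\end{equation}
where, with $\theta$ a fair bit,
\[
\rho_k=4-\E\,\frac{4}{17+\theta+\rho_{k+1}},\qquad
\varsigma_k=-\E\,\frac{\theta+2\varsigma_{k+1}}{17+\theta+\rho_{k+1}} .
\]
Backward induction gives $0\le\rho_k\le4$ and $|\varsigma_k|\le\frac1{15}$. Hence $f(0)$ lies in $\Delta=[-\frac1{20},\frac1{20}]$. Each $\varphi_{k,\theta}$ maps $\Delta$ into itself, since $(\frac1{10}+\frac12+\frac1{15})/17<\frac1{20}$. For $f\in\Delta$,
\[
\varphi_{k,0}(f)-\varphi_{k,1}(f)=\frac{\varphi_{k,0}(f)+1/2}{18+\rho_{k+1}}\ge\frac9{440}.
\]
On the other hand, $\varphi_{k,1}$ varies on $\Delta$ by at most $\frac2{17}\cdot\frac1{10}=\frac1{85}<\frac9{440}$. The maps $\varphi_{k,0}$ and $\varphi_{k,1}$ are thus injective, with disjoint images of $\Delta$. So $f(k)$ determines both $\theta(k)$ and $f(k-1)$. Since $f(0)$ is a constant, induction shows that $f(k)$ is an injective function of $\theta(1:k)$, and it takes $2^k$ values.

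\end{document}
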